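# A Short Proof That Two-Layered Perceptrons Classify Iterated Differences of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels showed that every iterated difference of pseudo-polyhedra can be classified exactly by a two-layered perceptron. We derive this theorem, with the same number of hidden nodes, from the fact that a polynomial near zero has the sign of its lowest term. The proof needs no auxiliary lemmas, no recursive construction and no estimates. We also give short proofs of their necessary condition and of the correctness of their decomposition algorithm, and we prove their conjecture on the termination of that algorithm.

*Key words:* exact classification, two-layered perceptrons, iterated differences, convex hulls

## 1 Introduction

Three layers of threshold units can classify any Boolean combination of finitely many half-spaces, but two layers cannot. Which sets can be handled with two? The main result of Zwietering, Aarts and Wessels [12, Theorem 2] is that two layers suffice for every set of the form

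$$V_1\setminus(V_2\setminus(\cdots\setminus V_l)\cdots),$$

where each $V_i$ is a finite intersection of open or closed half-spaces. Their proof uses one lemma to normalize the network of a single $V_i$, and a second to combine two networks while controlling the range of the weighted sum. An induction then carries along a formula for the network, a second-order recurrence for its weights, and two bounds on its range.

In this paper the network is written down at once. We count the constraints of each $V_i$ that a point violates, and use these counts as the coefficients of a polynomial. Its value at one small negative number is the required weighted sum.

Shonkwiler [10] proposed the same sufficient condition independently. It was studied further by Cabrelli, Molter and Shonkwiler [3] and by Mayoraz [8]. Mayoraz replaces the decomposition algorithm of [12], whose stopping rule was only conjectured, by one that always stops. We show that the conjectured rule is correct for the original algorithm.

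The ingredients of our main proof have precedents. The violation counts occur, with the opposite sign, in [12, Lemma 2]. Describing an iterated difference by the parity of an index goes back to Hausdorff; see Borlido et al. [1]. Letting the first nonzero term of a sum dominate is the standard way to turn a decision list into a threshold function; see Ehrenfeucht et al. [5] and, for lists of half-spaces, Turán and Vatan [11] and [4, Section 5.2]. Section 4 compares our proof with that route.

Section 2 fixes the notation. Section 3 treats the necessary condition, the sufficient condition and the algorithm. The main proof is in Section 3.2 and uses only the definitions. Section 4 contains a discussion, and the appendix proves the two lemmas needed for the algorithm.

## 2 Preliminaries

We work in $\mathbb R^N$. The complement, interior and closure of $V$ are written $V^*$, $V^\circ$ and $\overline V$, and $\overline{\mathrm{conv}}(V)$ is the smallest closed convex set containing $V$.

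A *half-space* is a set $\{f\ge0\}$ (closed) or $\{f>0\}$ (open), where $f$ is affine and possibly constant. A *pseudo-polyhedron* is a finite intersection of half-spaces, and a *polyhedron* is a finite intersection of closed ones. Let $U$ be the collection of finite unions of pseudo-polyhedra, or equivalently, of Boolean combinations of finitely many closed half-spaces. Iterated differences $V_1\setminus V_2\setminus\cdots\setminus V_l$ are bracketed from the right, and the one of length $0$ is $\emptyset$.

Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. A *two-layered perceptron* (2-LP) with $K$ hidden nodes is given by a function

$$F=b+\sum_{j=1}^K a_j\,\Theta(f_j),\qquad a_j,b\in\mathbb R,\quad f_j\text{ affine}.\tag{1}$$

It *classifies* the set $\{F\ge0\}$. The complements of $\{f\ge0\}$ and $\{f>0\}$ have the indicator functions

$$1-\Theta(f)\qquad\text{and}\qquad\Theta(-f),\tag{2}$$

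so either costs one hidden node.

Two standard facts are used in Sections 3.1 and 3.3.

**Proposition 1** *A nonempty convex set that is covered by finitely many affine subspaces lies in one of them.*

Indeed, the set has positive volume in its affine hull, and proper affine subspaces of that hull have volume zero.

**Proposition 2** *A closed convex set is the intersection of the closed half-spaces containing it. A set is a polyhedron if and only if it equals $\mathrm{conv}(X)+\mathrm{cone}(Y)$ for finite sets $X,Y$.*

These are the separation theorem and the Minkowski–Weyl theorem; for the latter see [9, Chapter 7]. Here $\mathrm{cone}(Y)$ is the set of nonnegative linear combinations of $Y$, including $0$.

## 3 Main results

Theorems 1, 2 and 3 correspond to the theorems with these numbers in [12].

### 3.1 The necessary condition

A 2-LP has a fixed jump across each hyperplane, away from the other hyperplanes. This idea underlies [12, Lemma 1]; see also [6, 2]. Comparing only points off the hyperplane removes the case distinction of [12].

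**Theorem 1** *Let $V$ be classified by a 2-LP and let $W$ be a closed half-space. Then there are no open balls $B_1,B_2$, each meeting both $W^\circ$ and $W^*$, such that*

$$B_1\cap W^\circ\subseteq V,\quad B_1\cap W^*\subseteq V^*,\quad B_2\cap W^\circ\subseteq V^*,\quad B_2\cap W^*\subseteq V.$$

**Proof** Suppose that such balls exist, and let $E$ be the hyperplane bounding $W$. Write $V=\{F\ge0\}$ as in (1), absorbing constant nodes into $b$. Let $F_E$ be the sum of the terms with $\{f_j=0\}=E$. It is constant on $W^\circ$ and on $W^*$; let $c$ be the first value minus the second.

The set $B_i\cap E$ is nonempty, convex and open in $E$. By Proposition 1 it contains a point on none of the hyperplanes $\{f_j=0\}\ne E$. Near this point $F-F_E$ is constant, so $F(y_i)-F(z_i)=c$ for some $y_i\in B_i\cap W^\circ$ and $z_i\in B_i\cap W^*$. For $i=1$ this gives $c>0$, and for $i=2$ it gives $c<0$. $\square$

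### 3.2 The sufficient condition

We come to the main theorem. The sets $V_i$ need not be nested, bounded, closed or full-dimensional.

**Theorem 2** *Let $V=V_1\setminus V_2\setminus\cdots\setminus V_l$, where $V_i$ is an intersection of $k_i\ge1$ open or closed half-spaces. Then $V$ is classified by a 2-LP with at most $k_1+\cdots+k_l$ hidden nodes.*

**Proof** Let $d_i(x)$ be the number of defining half-spaces of $V_i$ that do not contain $x$. Append $V_{l+1}=\emptyset$ and $d_{l+1}=1$, and put

$$F_t(x)=\sum_{i=1}^{l+1}d_i(x)\,(-t)^i.\tag{3}$$

By (2), $F_t$ has the form (1), with one hidden node for each distinct defining half-space.

Fix $x$, and let $m$ be the first index with $x\notin V_m$, that is, with $d_m(x)>0$. Then $x\notin V_m\setminus\cdots\setminus V_{l+1}$. Since $x$ lies in $V_1,\dots,V_{m-1}$, each of the $m-1$ outer differences reverses its membership. So $x\in V$ exactly when $m$ is even.

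The lowest term of the polynomial (3) is $d_m(x)(-t)^m$. Hence, for all small $t>0$, the value $F_t(x)$ is positive if $x\in V$ and negative otherwise. Only finitely many polynomials arise as $x$ varies, so a single $t$ serves for all $x$. $\square$

The proof requires no knowledge of the size of the weights. If explicit weights are wanted, take $t=1/(k+1)$ with $k=\max_i k_i$. The terms after the lowest one then have total absolute value less than $kt^{m+1}/(1-t)=t^m$.

The particular integer weights of [12] can be checked from the same parity rule. They are given by $c_{l+1}=0$, $c_l=1$ and $c_i=k_{i+1}c_{i+1}+c_{i+2}$. For $S=\sum_{i=1}^l(-1)^ic_id_i$ we obtain

$$(-1)^mS(x)\ \ge\ c_m-\sum_{\substack{m<i\le l\\ i-m\text{ odd}}}k_ic_i\ =\ \begin{cases}1,& l-m\text{ even},\\ 0,& l-m\text{ odd},\end{cases}$$

because the sum telescopes. Thus $V=\{S\ge0\}$ for odd $l$ and $V=\{S\ge1\}$ for even $l$, which is the network in equation (10) of [12].

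### 3.3 The decomposition algorithm

The algorithm DECAL-1 of [12] looks for a representation to which Theorem 2 applies. It starts from $T_0=V$ and, as long as $T_i\ne\emptyset$, performs the step

$$V_{i+1}=\overline{\mathrm{conv}}(T_i),\qquad T_{i+1}=V_{i+1}\setminus T_i.\tag{4}$$

The same construction for other closure operators appears in [7, 1]. It is correct because each step shortens any given representation by one term.

**Theorem 3** *Let $V\in U$. Then every $V_i$ in (4) is a polyhedron, and if the algorithm stops after $l$ steps, then $V=V_1\setminus\cdots\setminus V_l$. If $V$ is an iterated difference of $k$ polyhedra, the algorithm stops after at most $k$ steps.*

**Proof** Since $U$ is closed under differences, the first assertion follows from the next lemma. It is Theorem 6 of [12], and the appendix gives a direct proof.

**Lemma 1** *If $T\in U$, then $\overline{\mathrm{conv}}(T)$ is a polyhedron.*

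The second assertion follows from $T_i=V_{i+1}\setminus T_{i+1}$ and $T_l=\emptyset$. For the third, let $\emptyset\ne T_i=W_1\setminus\cdots\setminus W_r$ with polyhedra $W_j$. As $W_1$ is closed and convex, it contains $V_{i+1}$. So $T_{i+1}=\emptyset$ if $r=1$, and otherwise

$$T_{i+1}=V_{i+1}\cap(W_2\setminus\cdots\setminus W_r)=(V_{i+1}\cap W_2)\setminus W_3\setminus\cdots\setminus W_r.$$

This is an iterated difference of $r-1$ polyhedra. $\square$

Theorem 4 of [12] says that the algorithm runs forever if a hull is repeated. Conjecture 1 of that paper is the converse. Its authors suggest charging each strict decrease of the hulls to a different half-space in the description of $V$. Lemma 2 below supplies this missing step and gives the bound they predicted.

**Theorem 4** *Let $V$ be a Boolean combination of closed half-spaces $H_1,\dots,H_n$. Then either the algorithm stops after at most $n+1$ steps, or $V_{i+1}=V_i$ for some $1\le i\le n+1$. In the second case it never stops.*

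**Proof** If $V_{i+1}=V_i$, then $T_{i+1}=V_i\setminus T_i=T_{i-1}$, so the algorithm alternates between two nonempty sets forever.

Put $V_0=\mathbb R^N$, and let $A_i=V$ for even $i$ and $A_i=V^*$ for odd $i$. Induction on (4) gives

$$T_i=V_i\cap A_i,\qquad T_i\subseteq V_{i+1}\subseteq V_i.\tag{5}$$

Say that $H_j$ *splits* a set if both $H_j$ and $H_j^*$ meet it. The following lemma is proved in the appendix.

**Lemma 2** *If $i\ge2$ and the algorithm computes $V_{i+1}\ne V_i$, then some $H_j$ splits $V_{i-1}$ but not $V_i$.*

Suppose that $V_1,\dots,V_{n+2}$ are computed and decrease strictly. By Lemma 2, applied for $i=2,\dots,n+1$, the number of splitting half-spaces drops $n$ times. So none splits $V_{n+1}$, which must therefore lie in $V$ or in $V^*$. But $V_{n+1}$ contains the nonempty sets $T_n\subseteq A_n$ and $T_{n+1}\subseteq A_n^*$, a contradiction. $\square$

## 4 Discussion and concluding remarks

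The proof of Theorem 2 in [12] builds the network from the innermost set outwards. Each new group of weights must outweigh the network already built, which is why ranges and recurrences have to be carried through an induction. In (3) all weights depend on one parameter, which is chosen last. Both lemmas and all of this bookkeeping disappear, while the hypotheses and the node count stay the same.

The shortest alternative we know is to arrange the complements of all defining half-spaces in a decision list, verify that the list computes $V$, and convert it to a threshold function by the usual geometric-series estimate [5, 11]. We have not seen this derivation of Theorem 2 in print. Our proof needs neither the list nor the estimate, but it rests on the same dominance principle, and the saving over this route is modest. We have not been able to consult the full proofs in [3, 8, 10], so our detailed comparison is with [12].

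Theorems 3 and 4 together show that the unmodified algorithm, with a test for a repeated hull, decides whether $V$ is an iterated difference of polyhedra after at most $n+2$ hull computations. If it is, the algorithm returns a shortest representation, and (3) turns this into a 2-LP. The bound concerns the number of hulls only; a single hull may still be expensive to compute.

## Appendix

Here we prove the two lemmas of Section 3.3. Neither is used for Theorem 1 or Theorem 2.

**Lemma 1** *If $T\in U$, then $\overline{\mathrm{conv}}(T)$ is a polyhedron.*

**Proof** The case $T=\emptyset$ is trivial, so let $T$ be the union of nonempty pseudo-polyhedra $Q_1,\dots,Q_r$. Making the strict inequalities of $Q_i$ weak gives a polyhedron containing $Q_i$. If $z$ lies in this polyhedron and $x\in Q_i$, then the segment $[x,z)$ lies in $Q_i$. The polyhedron therefore equals $\overline{Q_i}$.

By Proposition 2 we may write $\overline{Q_i}=\mathrm{conv}(X_i)+\mathrm{cone}(Y_i)$, with $X_i,Y_i$ finite and $X_i\ne\emptyset$. Let $X=\bigcup_i X_i$ and $Y=\bigcup_i Y_i$, and consider the polyhedron $R=\mathrm{conv}(X)+\mathrm{cone}(Y)$.

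An inequality $a\cdot z\ge b$ holds on $T$ if and only if it holds on every $\overline{Q_i}$. This means that $a\cdot x\ge b$ for all $x\in X$ and $a\cdot y\ge0$ for all $y\in Y$, which is also the condition for it to hold on $R$. Thus $\overline{\mathrm{conv}}(T)$ and $R$ lie in the same closed half-spaces, and by Proposition 2 they are equal. $\square$

**Lemma 2** *If $i\ge2$ and the algorithm computes $V_{i+1}\ne V_i$, then some $H_j$ splits $V_{i-1}$ but not $V_i$.*

**Proof** Put $A=A_{i-1}$. Choose an open half-space $G$ that meets $V_i$ and misses $V_{i+1}$. By (5) we have $V_{i-1}\cap A\subseteq V_i$ and $V_i\cap A^*\subseteq V_{i+1}$. Hence

$$x\in V_i\iff x\in A,\qquad\text{for all }x\in V_{i-1}\cap G.\tag{6}$$

Since $G$ meets $V_{i-1}=\overline{\mathrm{conv}}(T_{i-2})$ and $G^*$ is closed and convex, $G$ contains a point $q\in T_{i-2}$. Then $q\in V_{i-1}\cap G$ and $q\notin A$, so $q\notin V_i$.

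Write $H_j=\{f_j\ge0\}$ and, using Theorem 3, $V_i=\{g_1\ge0,\dots,g_r\ge0\}$ with affine $g_s$. Take any $x\in V_i\cap G$, and let $p$ be the last point of $V_i$ on the segment from $x$ to $q$. This segment lies in $V_{i-1}\cap G$. By (6), $p$ belongs to both $V_i$ and $A$, while $(p,q]$ misses both.

Membership in $A$ is determined by the finitely many closed conditions $f_j\ge0$, so one of them changes its truth value immediately after $p$. A closed condition can do so only by holding at $p$ and failing afterwards. The same applies to $V_i$ and the conditions $g_s\ge0$. Thus there are $j,s$ with

$$f_j(p)=0>f_j(q),\qquad g_s(p)=0>g_s(q).$$

The affine functions $f_j/f_j(q)$ and $g_s/g_s(q)$ agree at the distinct points $p$ and $q$, and hence on the line through them. In particular,

$$\frac{f_j(x)}{f_j(q)}=\frac{g_s(x)}{g_s(q)}.\tag{7}$$

So the nonempty convex set $V_i\cap G$ is covered by the affine subspaces (7), where $(j,s)$ ranges over the finitely many pairs with $f_j(q)<0$ and $g_s(q)<0$. By Proposition 1, one pair satisfies (7) throughout $V_i\cap G$. This set is open in the convex set $V_i$ and so has the same affine hull. Therefore (7) holds on all of $V_i$, and $f_j\ge0$ there. Consequently $\emptyset\ne V_i\subseteq V_{i-1}\cap H_j$, whereas $q\in V_{i-1}\setminus H_j$. $\square$
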